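\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\floatstyle{ruled}
\newfloat{algorithm}{t}{loa}
\floatname{algorithm}{Algorithm}

\newcommand{\eps}{\epsilon}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\T}{^{\mathsf T}}

\title{Limits of Edge-Connectivity \\ for Thin Trees and Graph Sparsification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cut sparsifiers can be sampled using edge strength, effective conductance or local
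edge-connectivity. For conductance, the solution of the Kadison--Singer problem removes the
logarithmic losses of random sampling. We show that for local edge-connectivity such losses are
unavoidable, however the edges are chosen.

First, the local form of the strong thin tree conjecture is false. There are simple $n$-vertex
graphs in which every spanning tree, with each edge weighted by its connectivity, exceeds some cut
by a factor $\Omega(\sqrt{\log n/\log\log n})$. With strengths as the weights, we deduce a constant
factor from the recent proof of the original conjecture.

Second, for $n^{-1/18}\le\eps\le 1/11$, there are simple graphs in which sampling by connectivity
needs an oversampling factor $\Omega\big(\log n/(\eps^2\log(1/\eps))\big)$, even if the edges are
arbitrarily correlated and are reweighted afterwards. Below this threshold, every outcome fails
under the standard weights. In contrast, every connected graph has $O(1/\eps^2)$ spanning trees
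whose conductance-weighted average is a $(1\pm\eps)$ spectral sparsifier.
\end{abstract}

\section{Introduction}

A cut sparsifier of a graph is a reweighted subgraph in which every cut keeps its value up to a
factor $1\pm\eps$. The standard construction assigns to each edge $e$ a number $\kappa_e$ that
measures how well its ends are connected. It then keeps $e$ with probability about $\rho/\kappa_e$
and gives it weight about $\kappa_e/\rho$. We call $\rho$ the \emph{oversampling factor}.

Three choices of $\kappa_e$ are classical. Bencz\'ur and Karger~\cite{BK} used edge strength, and
Spielman and Srivastava~\cite{SS} used effective conductance, both with $\rho=O(\log n/\eps^2)$.
Bencz\'ur and Karger asked whether local edge connectivity would serve as well. Fung and
Harvey~\cite{FH}, and independently Hariharan and Panigrahi~\cite{HP}, showed that it does, with
$\rho=O(\log^2 n/\eps^2)$; see also~\cite{FHHP}. Connectivity is the largest of the three
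quantities, so up to logarithmic factors this theorem contains the other two statements about cuts.
Fung and Harvey also analyzed the union of $\rho$ random spanning trees. Having observed that both
of their schemes need $\Omega(\log n)$ random rounds, they asked for approaches that avoid the
logarithm.

Two later developments suggest that the logarithm is only a cost of choosing edges independently.
Marcus, Spielman and Srivastava~\cite{MSS} proved Weaver's form~\cite{Weaver} of the
Kadison--Singer conjecture. It follows that sampling by conductance has a good outcome already for
$\rho=O(1/\eps^2)$ \cite{KLS}, and that some spanning tree weighted by conductances exceeds no cut
by more than a constant factor \cite{HO,AO14}. More recently, a preprint of OpenAI~\cite{OAI} proved
the strong thin tree conjecture: every $K$-edge-connected graph has a spanning tree containing an
$O(1/K)$ fraction of every cut. This removed the factor $O(\log n/\log\log n)$ incurred by random
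trees~\cite{AGMOS} and the factor $\operatorname{poly}(\log\log n)$ of Anari and Oveis
Gharan~\cite{AO15}.

Since local connectivity unifies the sampling theorems, one may hope that it also unifies these.
\begin{itemize}
\item Does every connected graph have a spanning tree which, weighted by local edge connectivities,
exceeds no cut by more than a constant factor?
\item Does sampling by connectivity have a good outcome with $\rho$ independent of $n$? Does it
help to correlate the edges, or to choose the weights after sampling?
\item Does sampling spanning trees have a good outcome with $\rho$ independent of $n$?
\end{itemize}
We answer the first two questions negatively and the third positively. In particular, edge
connectivity cannot replace edge strength in general, and the two schemes of~\cite{FH} behave
differently once the random choices are replaced by the best ones.

\subsection{Notation}

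All graphs $G=(V,E)$ are connected, have $n$ vertices, and carry positive rational weights $u_e$.
A graph is \emph{unweighted} if $u\equiv1$. We write $\delta(S)$ for the set of edges leaving $S$,
and $f(F)=\sum_{e\in F}f_e$ for $f:E\to\bR$. Let $e$ be an edge.
\begin{itemize}
\item The \emph{connectivity} $k_e$ is the least weight of a cut that separates the ends of $e$.
\item The \emph{conductance} $c_e$ is the least value of $\sum_{vv'\in E}u_{vv'}(x_v-x_{v'})^2$
over all $x\in\bR^V$ that differ by $1$ across $e$.
\item The \emph{strength} $k'_e$ is the largest $K$ such that $e$ lies in an induced subgraph all
of whose cuts have weight at least $K$.
\end{itemize}
Both $c_e$ and $k'_e$ lie between $u_e$ and $k_e$.

Given weights $\kappa:E\to\bR_+$, a spanning tree $T$ is \emph{$\alpha$-thin for $\kappa$} if
\[
\kappa(T\cap\delta(S))~\le~\alpha\cdot u(\delta(S))\qquad\forall S\subseteq V .
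\]
A vector $w:E\to\bR_+$ is an \emph{$\eps$-sparsifier} if
$|w(\delta(S))-u(\delta(S))|\le\eps\, u(\delta(S))$ for all $S$. It is a
\emph{$\lambda$-approximation} if $u(\delta(S))/\lambda\le w(\delta(S))\le\lambda\,u(\delta(S))$
for all $S$. The Laplacian with weights $w$ is denoted $L_w$.

The two schemes of~\cite{FH} run for $\rho$ rounds on a graph with integer weights. In each round
of \emph{connectivity sampling}, each of the $u_e$ copies of $e$ adds $k_e/\rho$ to $w_e$ with
probability $1/k_e$. Thus
\begin{equation}\label{eq:scheme}
w_e\in\{0\}\cup[k_e/\rho,\infty)\qquad\text{and}\qquad \Pr[w_e>0]\le\rho u_e/k_e .
\end{equation}
Each round of \emph{tree sampling} draws a spanning tree $T$ with probability proportional to
$\prod_{e\in T}u_e$, and adds $c_e/\rho$ to $w_e$ for every $e\in T$.

\subsection{Our results}

\paragraph{Thin trees.}
A tree that is $O(1)$-thin for $k$ would be $O(1)$-thin for both $c$ and $k'$. In an unweighted
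$K$-edge-connected graph it would contain an $O(1/K)$ fraction of every cut. Such a tree need not
exist.

\begin{theorem}\label{thm:nothin}
For every sufficiently large $n$ there is a simple unweighted graph on $n$ vertices in which every
spanning tree $T$ has a cut $\delta(S)\ne\emptyset$ with
\[
\sum_{e\in T\cap\delta(S)}k_e~\ge~\Omega\Bigg(\sqrt{\frac{\log n}{\log\log n}}\Bigg)\cdot|\delta(S)| .
\]
For infinitely many $n$, the same holds in a weighted graph of treewidth at most $3$, with
$u(\delta(S))$ in place of $|\delta(S)|$.
\end{theorem}

It was known that high connectivity does not yield \emph{spectrally} thin trees~\cite{HO,AO15}.
Theorem~\ref{thm:nothin} concerns only cuts. For strengths the answer is different.

\begin{theorem}\label{thm:strength}
Let $C_0$ be the constant in the strong thin tree theorem \textup{(Theorem~\ref{thm:oai})}. Every
graph has a spanning tree that is $4C_0$-thin for $k'$.
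\end{theorem}

Neither strength nor conductance can be moved toward connectivity by any unbounded amount.

\begin{corollary}\label{cor:phi}
Let $\varphi:[1,\infty)\to(0,\infty)$ be nondecreasing, and let $\kappa$ be either $k'$ or $c$.
There is a constant $\alpha$ such that every weighted graph has a spanning tree that is
$\alpha$-thin for the weights $\kappa_e\,\varphi(k_e/\kappa_e)$ if and only if $\varphi$ is bounded.
\end{corollary}

These results are proved in Section~\ref{sec:thin}. Only Theorem~\ref{thm:strength}, and the ``if''
direction of Corollary~\ref{cor:phi} for $k'$, depend on~\cite{OAI}.

\paragraph{Sparsifiers by edge connectivity.}
The next theorem shows that each of the two properties in~\eqref{eq:scheme} is an obstruction by
itself.

\begin{theorem}\label{thm:nosparse}
There is a constant $\beta>0$ with the following property. Suppose that
\[
n^{-1/18}\le\eps\le\frac1{11}\qquad\text{and}\qquad 0<\rho\le\frac{\beta\ln n}{\eps^2\ln(1/\eps)} .
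\]
Then there is a simple unweighted graph on $n$ vertices in which:
\begin{enumerate}
\item[\textup{(a)}] No $\eps$-sparsifier $w$ satisfies $w_e\ge k_e/\rho$ for all $e\in\supp w$.
\item[\textup{(b)}] If $H\subseteq E$ is any random set with $\Pr[e\in H]\le\rho/k_e$ for all $e$,
then $H$ contains the support of an $\eps$-sparsifier with probability at most $1/10$.
\end{enumerate}
\end{theorem}

By (a), connectivity sampling succeeds on this graph with probability exactly zero. So no rule for
steering its choices can help, whether it uses pipage rounding, the local lemma or interlacing
families. Part (b) allows arbitrary dependence between the edges and arbitrary weights. The lower
bounds in~\cite{FH,KS} are of a different kind: they show that independent rounds, with prescribed
weights, are likely to fail.

The logarithm remains if we ask only for a constant-factor approximation.

\begin{theorem}\label{thm:noapprox}
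For every $\lambda\ge1$ there is $\beta_\lambda>0$ such that, for all sufficiently large $n$ and all
$0<\rho\le\beta_\lambda\ln n$, some simple unweighted graph on $n$ vertices satisfies \textup{(a)}
and \textup{(b)} with ``$\lambda$-approximation'' in place of ``$\eps$-sparsifier''.
\end{theorem}

If $u_e\le\theta c_e$ for every edge, then by~\cite{MSS} the edges can be split into two classes
that each carry a $\frac12\pm O(\sqrt\theta)$ fraction of every cut. For cuts, the natural
hypothesis is $u_e\le\theta k_e$, which says that no edge carries more than a $\theta$ fraction of
any cut. Under this hypothesis Weaver's statement fails completely.

\begin{theorem}\label{thm:noweaver}
Let $1/\theta$ and $h$ be positive integers. There is a weighted planar multigraph of treewidth at
most $3$, on at most $4^h$ vertices, with $u_e\le\theta k_e$ for every edge, such that in every
red/blue coloring of the edges one color carries at most a $2/(\theta h)$ fraction of the weight of
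some nonempty cut.
\end{theorem}

These three theorems are proved in Section~\ref{sec:sparse}.

\paragraph{Sparsifiers by spanning trees.}
Tree sampling gives a spectral sparsifier with high probability after $O(\log n/\eps^2)$
rounds~\cite{KKS}, and that many independent rounds can be necessary~\cite{KS}. In
Section~\ref{sec:trees} we show that its best outcome needs no logarithm.

\begin{theorem}\label{thm:trees}
There is a constant $C$ such that, for every graph and every integer $\rho\ge1$, there are spanning
trees $T_1,\dots,T_\rho$ for which the weights $w_e=\frac{c_e}{\rho}\,|\{i: e\in T_i\}|$ satisfy
\[
(1-C/\sqrt\rho)\,L_u~\preceq~L_w~\preceq~(1+C/\sqrt\rho)\,L_u .
\]
\end{theorem}

Hence $O(1/\eps^2)$ trees give a sparsifier with $O(n/\eps^2)$ edges, the size achieved by Batson,
Spielman and Srivastava~\cite{BSS}. The proof is an existence argument that combines the theorems
of~\cite{KLS} and~\cite{AO14}.

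\paragraph{Charging the same cut at every scale.}
The proof in~\cite{FH} groups edges by connectivity and pays for the error of each group with the
value of the whole cut. Our graphs show that this repeated charging reflects a real effect. They
have many connectivity scales, and a cheap cut can pass through all of them. At each scale the cut
has a choice, which it uses to collect the error made there. The choice does not change the weight
that the cut will meet at finer scales, so those scales cannot compensate.

The underlying recursive graphs come from the theory of metric embeddings. They are the diamond
graphs of~\cite{GNRS,NR} and their $K_{2,D}$ variant, whose monotone cuts were studied by Lee and
Raghavendra~\cite{LR}. We add light edges whose connectivity is supplied entirely by finer scales.

\subsection{Limits of our results}

Our bounds do not match the upper bounds of~\cite{FH,HP}. For fixed $\eps$, those papers give
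$\rho=O(\log^2 n)$, while Theorem~\ref{thm:nosparse} gives $\Omega(\log n)$. Any spanning tree of
their sparsifier is $O(\log^2n)$-thin for $k$, by~\eqref{eq:scheme}, while Theorem~\ref{thm:nothin}
gives $\Omega(\sqrt{\log n/\log\log n})$.

The lower bounds concern the oversampling factor, and not the least number of edges in a
sparsifier. They also need many different connectivity values. In particular,
Theorem~\ref{thm:noweaver} uses unequal weights, and says nothing about splitting an unweighted
graph with a large minimum cut.

\section{The recursive graphs}\label{sec:graphs}

Fix integers $D\ge2$ and $h\ge1$. A \emph{cell} is an ordered pair of vertices, called its
\emph{ends}, together with a \emph{depth}. Start with a single cell $(s_0,t_0)$ of depth $0$. For
$i=0,\dots,h-1$ and each cell $Q=(s,t)$ of depth $i$, create $D$ new vertices, the \emph{middle
vertices} of $Q$. For each middle vertex $a$, the pairs $(s,a)$ and $(a,t)$ are cells of depth
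$i+1$, called \emph{children} of $Q$. Thus there are $(2D)^i$ cells of depth $i$.

Join the ends of each cell of depth $h$ by a \emph{base edge} of weight $D^{-h}$, and let $E_0$ be
the set of base edges. Cells of depth less than $h$ are \emph{internal}. We decorate them in one of
two ways.
\begin{itemize}
\item The \emph{star graph} $\cS(D,h)$. Each internal cell, of depth $i$, gets one more vertex, its
\emph{apex}. The apex is joined to each middle vertex of the cell by a \emph{spoke} of weight
$D^{-(i+2)}$.
\item The \emph{chord graph} $\cC(q,h,\gamma)$, where $D=2q$ and $\gamma>0$. Name the middle
vertices of each internal cell, of depth $i$, as $a_1,\dots,a_q,b_1,\dots,b_q$. Join every $a_j$ to
every $b_l$ by a \emph{chord} of weight $\gamma D^{-i}/q^2$.
\end{itemize}
The depth of a spoke or chord is the depth of its cell.

The star graph has treewidth at most $3$. For each internal cell $(s,t)$ with apex $z$, take a path
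of bags $\{s,t,z,a\}$, one for each middle vertex $a$, and attach the bags of the two children at
$a$ to the corresponding bag. The graph $\cC(1,h,\gamma)$ has treewidth at most $3$, using the bags
$\{s,t,a_1,b_1\}$. It is planar, because a $4$-cycle $sa_1tb_1$ with the diagonal $a_1b_1$ can be
drawn arbitrarily close to any curve from $s$ to $t$.

\begin{claim}\label{clm:conn}
A spoke $e$ of depth $i$ has $k_e=D^{-(i+1)}=Du_e$. A chord $e$ has $k_e\ge(q/\gamma)\,u_e$.
\end{claim}
\begin{proof}
By induction from depth $h$ upward, the base edges descending from a cell of depth $i$ can carry a
flow of value $D^{-i}$ between its ends: send $D^{-(i+1)}$ through each middle vertex. Different
children use disjoint sets of base edges.

Now let $(s,t)$ be an internal cell of depth $i$. For a spoke $za$, saturate all $D$ spokes at $z$.
Send the flow arriving at each middle vertex $a'\neq a$ to $s$ through the child $(s,a')$, and from
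there to $a$ through the child $(s,a)$. No child carries more than $D^{-(i+1)}$. The flow has value
$D^{-(i+1)}$, which is the weighted degree of $z$.

For a chord $ab$, send $D^{-(i+1)}$ from $a$ to $b$ via $s$, and the same amount via $t$. This gives
$k_e\ge 2D^{-(i+1)}=D^{-i}/q=(q/\gamma)u_e$.
\end{proof}

All the cuts that we need are produced by Algorithm~\ref{alg:cut}. A \emph{rule} for an internal
cell is a $\{0,1\}$-labeling, possibly random, of its middle vertices and of its apex if it has one.

\begin{algorithm}
\begin{tabbing}
\quad\=\quad\=\quad\=\kill
\textbf{procedure} BuildCut\\
\textbf{input:} a star graph or chord graph, and a rule for every internal cell\\
\textbf{output:} a set $S$ of vertices\\
Give $s_0$ the label $1$ and $t_0$ the label $0$\\
For each internal cell $Q$, in order of increasing depth\\
\> If the ends of $Q$ have the same label\\
\>\> Give that label to the middle vertices of $Q$, and to its apex if it has one\\
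\> Otherwise\\
\>\> Label those vertices by the rule of $Q$, using fresh randomness\\
Return the set $S$ of vertices with label $1$
\end{tabbing}
\caption{Building a cut one scale at a time.}\label{alg:cut}
\end{algorithm}

Call a cell \emph{active} if its ends receive different labels.

\begin{claim}\label{clm:active}
For every choice of rules and every outcome, exactly $D^i$ cells of depth $i$ are active, and
$u(\delta(S)\cap E_0)=1$. No spoke or chord of an inactive cell lies in $\delta(S)$.
\end{claim}
\begin{proof}
An inactive cell has only inactive children, and none of its spokes or chords is cut. In an active
cell, each middle vertex agrees with exactly one end, so exactly $D$ children are active. The base
edges in $\delta(S)$ are the $D^h$ active cells of depth $h$.
\end{proof}

We work with these weighted graphs and pass to simple graphs at the end of each proof. The following
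lemma is proved in Appendix~\ref{app:simple}.

\begin{lemma}\label{lem:simple}
Let $G$ be a star graph or chord graph. Suppose that, after scaling, its weights are integers with
sum at most $(2D)^{4h}$. For every $n\ge(2D)^{9h}$ there is a simple unweighted graph $\widehat G$ on
$n$ vertices with the following properties.
\begin{enumerate}
\item[\textup{(i)}] If $\widehat G$ has a spanning tree that is $\alpha$-thin for $k$, then so does
$G$.
\item[\textup{(ii)}] If $G$ satisfies \textup{(a)} and \textup{(b)} of Theorem~\ref{thm:nosparse},
with the marginal bound $\rho u_e/k_e$, then so does $\widehat G$. The same holds for
$\lambda$-approximations.
\end{enumerate}
\end{lemma}

\section{Thin trees}\label{sec:thin}

\subsection{Weighting by connectivity}

Every spanning tree of the star graph must reach every apex. We show that one cheap cut meets many
of the spokes that it uses.

\begin{lemma}\label{lem:star}
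For every spanning tree $T$ of $\cS(D,D^2)$ there is a set $S$ with $u(\delta(S))=2$ such that, for
each $0\le i<D^2$, the set $T\cap\delta(S)$ contains $D^i$ spokes of depth $i$.
\end{lemma}
\begin{proof}
For each internal cell, with apex $z$, fix one spoke $za\in T$. The rule of the cell gives $a$ the
label $1$, and gives $z$ and all other middle vertices the label $0$. Run Algorithm~\ref{alg:cut}.
In each active cell exactly one spoke is cut, and it belongs to $T$. By Claim~\ref{clm:active},
\[
u(\delta(S))~=~1+\sum_{i=0}^{D^2-1}D^i\cdot D^{-(i+2)}~=~2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nothin}]
Let $h=D^2$. By Claim~\ref{clm:conn}, the cut in Lemma~\ref{lem:star} satisfies
\[
k(T\cap\delta(S))~\ge~\sum_{i=0}^{h-1}D^i\cdot D^{-(i+1)}~=~D~=~\frac D2\cdot u(\delta(S)).
\]
The graph has at most $(2D)^h+1$ vertices, so $D=\Omega(\sqrt{\log n/\log\log n})$. This proves the
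weighted statement.

Multiplying by $D^{h+1}$ makes all weights integers, with sum at most $(D+1)(2D)^h\le(2D)^{4h}$.
Given a large $n$, take the largest $D$ with $(2D)^{9D^2}\le n$ and apply
Lemma~\ref{lem:simple}(i).
\end{proof}

\subsection{Weighting by strength}

\begin{theorem}[OpenAI \cite{OAI}]\label{thm:oai}
There is a constant $C_0$ such that, for every integer $K\ge1$, every $K$-edge-connected loopless
multigraph has a spanning tree $T$ with $|T\cap\delta(S)|\le(C_0/K)\,|\delta(S)|$ for all $S$.
\end{theorem}

We apply this theorem inside the strong components of Bencz\'ur and Karger~\cite{BK}. A
\emph{$K$-strong component} is a maximal vertex set, possibly a singleton, that induces a subgraph
all of whose cuts have weight at least $K$. These components partition $V$, and the partition
becomes finer as $K$ grows. An edge lies inside one of them exactly when its strength is at least
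$K$.

\begin{proof}[Proof of Theorem~\ref{thm:strength}]
Scale the weights to be integers, so that $V$ is $1$-strong. Let $x_e=u_e/k'_e$.

Fix $i\ge0$ and a $2^i$-strong component $X$ with $|X|\ge2$. Consider a cut of $G[X]$, and let
$K\ge2^i$ be the largest strength of an edge in it. The $K$-strong component containing that edge
lies within $X$ and is split by the cut. So the cut has $u$-weight at least $K$, and therefore
$x$-weight at least $1$. Clearing denominators in $x$ and applying Theorem~\ref{thm:oai}, we obtain a
spanning tree $T_X$ of $G[X]$ with
\[
|T_X\cap\delta(S)|~\le~C_0\cdot x\big(\delta(S)\cap E(G[X])\big)\qquad\forall S\subseteq V .
\]

Contract the $2^{i+1}$-strong components inside $X$, and keep a subset of $T_X$ that is a spanning
tree of the contracted graph. Let $F_i$ be the set of edges kept, over all $X$. They have strength
less than $2^{i+1}$. By downward induction on $i$, the set $\bigcup_{j\ge i}F_j$ consists of a
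spanning tree of each $2^i$-strong component. So $T=\bigcup_{i\ge0} F_i$ is a spanning tree of $G$,
and
\[
k'(T\cap\delta(S))~\le~\sum_{i\ge0}2^{i+1}\,C_0\sum_{e\in\delta(S):\,k'_e\ge2^i}\frac{u_e}{k'_e}
~\le~4C_0\,u(\delta(S)). \qedhere
\]
\end{proof}

\subsection{Intermediate weights}

The following claim is proved in Appendix~\ref{app:gap}.

\begin{claim}\label{clm:gap}
Let $D\ge4$ be even and $h=D^2$. Every spoke $e$ of $\cS(D,h)$ of depth less than $h/2$ has
$k'_e\le3u_e$ and $c_e\le3u_e$.
\end{claim}

\begin{proof}[Proof of Corollary~\ref{cor:phi}]
If $\varphi$ is bounded, use Theorem~\ref{thm:strength} for $\kappa=k'$, and
Theorem~\ref{thm:trees} with $\rho=1$ for $\kappa=c$.

Conversely, consider $\cS(D,D^2)$ with $D\ge4$ even. By Claims~\ref{clm:conn} and~\ref{clm:gap},
each spoke of depth less than $D^2/2$ has $\kappa_e\varphi(k_e/\kappa_e)\ge u_e\varphi(D/3)$. For
any spanning tree, the cut in Lemma~\ref{lem:star} has value $2$, and contains such spokes of the
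tree with total $u$-weight $1/2$. Hence $\alpha\ge\varphi(D/3)/4$ for all such $D$.
\end{proof}

\section{Sparsifiers by edge connectivity}\label{sec:sparse}

In this section $G=\cC(q,h,\gamma)$. A sparsifier may change the base edges in any way it likes, in
order to compensate for errors on the chords. We eliminate this freedom by comparing random cuts
that contain each base edge with the same probability.

Let $\pi$ be the distribution on chords that picks a uniform depth in $\{0,\dots,h-1\}$ and then a
uniform chord of that depth. A chord $e$ of depth $i$ has
\begin{equation}\label{eq:pi}
\pi_e~=~\frac1{h\,(2D)^i q^2},\qquad\text{and so}\qquad 2^{-i}u_e~=~\gamma h\,\pi_e .
\end{equation}
Call a rule \emph{balanced} if each middle vertex receives the label $1$ with probability $1/2$. The
labels may be dependent.

\begin{lemma}\label{lem:mean}
Suppose that all rules are balanced, and let $p_e$ be the probability that the rule of a chord's
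cell separates the ends of the chord $e$. For every $f:E\to\bR$, the output of
Algorithm~\ref{alg:cut} satisfies
\[
\E\big[f(\delta(S))\big]~=~2^{-h}f(E_0)+\gamma h\sum_{\text{chords }e}\pi_e\,p_e\,\frac{f_e}{u_e}.
\]
Moreover, $2^{-h}u(E_0)=1$.
\end{lemma}
\begin{proof}
Given that a cell is active, each of its children is active with probability $1/2$. So a cell of
depth $i$ is active with probability $2^{-i}$. Hence a base edge is cut with probability $2^{-h}$,
and a chord $e$ of depth $i$ is cut with probability $2^{-i}p_e$. Now use~\eqref{eq:pi}. Finally,
$u(E_0)=(2D)^hD^{-h}=2^h$.
\end{proof}

We will use the next observation to prove part (b) of both theorems. If $\Pr[e\in H]\le\rho u_e/k_e$
for every $e$, then $\E[\pi(H)]\le\rho\gamma/q$ by Claim~\ref{clm:conn}. Markov's inequality gives
\begin{equation}\label{eq:markov}
\Pr\big[\pi(H)\ge1/2\big]~\le~2\rho\gamma/q .
\end{equation}

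\subsection{The chord weights are rigid}

Take $\gamma=1/h$. Each chord then carries at most a $1/(qh)$ fraction of any cut. Nevertheless, a
sparsifier must keep most chords close to their original weights.

\begin{lemma}\label{lem:rigid}
Every $\eps$-sparsifier $w$ of $\cC(q,h,1/h)$ satisfies
\[
\sum_{\text{chords }e}\pi_e\,\Big|\frac{w_e}{u_e}-1\Big|~\le~3\sqrt{3q}\;\eps .
\]
\end{lemma}
\begin{proof}
Let $f=w-u$. Fix an internal cell and put $Z_{jl}=f_e/u_e$ for its chord $e=a_jb_l$. We choose signs
as in the Gale--Berlekamp switching game. Let $y\in\{\pm1\}^q$ be uniform, and let $x_j$ be the sign
of $X_j=\sum_l Z_{jl}y_l$, with ties broken by a fair coin. Since $X_j$ is symmetric, each $x_j$ is
a uniform sign.

Identify the signs $+1,-1$ with the labels $1,0$. The \emph{plus rule} labels $a_j$ by $x_j$ and
$b_l$ by $y_l$. The \emph{minus rule} labels $a_j$ by $-x_j$ and $b_l$ by $y_l$. Both are balanced,
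and they separate the ends of $e=a_jb_l$ with probabilities
\[
p^+_e=\tfrac12\big(1-\E[x_jy_l]\big),\qquad p^-_e=\tfrac12\big(1+\E[x_jy_l]\big).
\]
We have $\E X_j^4\le3(\E X_j^2)^2$. By H\"older's inequality and then Cauchy--Schwarz,
\[
\E|X_j|~\ge~\frac{(\E X_j^2)^{3/2}}{(\E X_j^4)^{1/2}}
~\ge~\Big(\frac13\sum_l Z_{jl}^2\Big)^{1/2}~\ge~\frac1{\sqrt{3q}}\sum_l|Z_{jl}| .
\]
Summing over the chords of the cell gives
\begin{equation}\label{eq:cell}
\sum_e(p^-_e-p^+_e)\frac{f_e}{u_e}~=~\sum_j\E|X_j|~\ge~\frac1{\sqrt{3q}}\sum_e\frac{|f_e|}{u_e}.
\end{equation}

Let $S^+$ be the output of Algorithm~\ref{alg:cut} when every cell uses its plus rule, and define
$S^-$ similarly. When we subtract the two instances of Lemma~\ref{lem:mean}, the base edges cancel.
Since $\gamma h=1$ and $\pi$ is constant on the chords of a cell, \eqref{eq:cell} yields
\[
\E\big[f(\delta(S^-))\big]-\E\big[f(\delta(S^+))\big]~\ge~\frac1{\sqrt{3q}}\sum_e\pi_e\frac{|f_e|}{u_e}.
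\]
As $w$ is an $\eps$-sparsifier, the left side is at most
$\eps\big(\E[u(\delta(S^-))]+\E[u(\delta(S^+))]\big)$. This equals $3\eps$, by Lemma~\ref{lem:mean}
and the identity $p_e^++p_e^-=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nosparse}]
Set
\[
q=\Big\lfloor\frac1{108\,\eps^2}\Big\rfloor,\qquad h=\Big\lfloor\frac{\ln n}{9\ln(4q)}\Big\rfloor,
\qquad\gamma=\frac1h .
\]
Since $\eps\le1/11$ we have $q\ge1$, and since $4q\le\eps^{-2}\le n^{1/9}$ we have $h\ge1$. It
follows that $q\ge1/(216\eps^2)$ and $h\ge\ln n/(36\ln(1/\eps))$. For a small enough constant
$\beta$, we therefore have $\rho\le qh/20$.

Let $w$ be an $\eps$-sparsifier of $\cC(q,h,\gamma)$. By Lemma~\ref{lem:rigid},
\begin{equation}\label{eq:half}
\sum_e\pi_e\,|w_e/u_e-1|~\le~1/2 .
\end{equation}
Every chord has $k_e/\rho\ge qh\,u_e/\rho\ge20u_e$. If each $w_e$ were either $0$ or at least
$k_e/\rho$, then every chord would have $|w_e/u_e-1|\ge1$, contradicting~\eqref{eq:half}. This
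proves (a). Inequality~\eqref{eq:half} also gives $\pi(\supp w)\ge1/2$, so (b) follows
from~\eqref{eq:markov}.

Multiplying by $hq^2D^h$ makes all weights integers, with sum at most
$(h+1)q^2(2D)^h\le(2D)^{4h}$. Since $(2D)^{9h}=(4q)^{9h}\le n$, Lemma~\ref{lem:simple}(ii) completes
the proof.
\end{proof}

\subsection{Large approximation factors and colorings}

Now let $q=1$, so that each internal cell has two middle vertices and one chord. Let $F$ be any set
of chords. If the chord of a cell is in $F$, give its ends opposite labels; otherwise give them the
same label. In both cases choose uniformly between the two possibilities. These rules are balanced.
The resulting random set $S_F$ cuts no chord outside $F$, and Lemma~\ref{lem:mean} reads
\begin{equation}\label{eq:SF}
\E\big[f(\delta(S_F))\big]~=~2^{-h}f(E_0)+\gamma h\sum_{e\in F}\pi_e\frac{f_e}{u_e}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:noapprox}]
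We may assume that $\lambda$ is an integer. Set $h=\lfloor\ln n/(9\ln4)\rfloor$ and
$\gamma=2\lambda^2/h$, and choose $\beta_\lambda$ so that $\rho\le h/(40\lambda^3)$. Let $w$ be a
$\lambda$-approximation of $\cC(1,h,\gamma)$. We apply~\eqref{eq:SF} to both $u$ and $w$, for three
choices of $F$.

Taking $F=\emptyset$ gives $2^{-h}w(E_0)\le\lambda$. Taking $F$ to be the set of chords with $w_e=0$
then gives
\[
\frac{1+2\lambda^2\pi(F)}{\lambda}~\le~2^{-h}w(E_0)~\le~\lambda .
\]
Hence $\pi(\supp w)>1/2$, and (b) follows from~\eqref{eq:markov}, because $2\rho\gamma\le1/10$.

For (a), suppose that $w_e\ge k_e/\rho$ on $\supp w$, and let $F$ be the set of chords in $\supp w$.
These chords have $w_e/u_e\ge1/(\rho\gamma)$. Therefore
\[
\frac h{2\rho}~\le~\E\big[w(\delta(S_F))\big]~\le~\lambda\,\E\big[u(\delta(S_F))\big]
~\le~\lambda(1+2\lambda^2)~\le~3\lambda^3,
\]
which contradicts the bound on $\rho$.

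Multiplying by $h2^h$ makes all weights integers, with sum at most $(h+2\lambda^2)4^h$. This is at
most $4^{4h}$ for large $n$, so Lemma~\ref{lem:simple}(ii) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noweaver}]
Take $\cC(1,h,\theta)$, which has $2+2(4^h-1)/3\le4^h$ vertices. Divide each base edge into
$1/\theta$ parallel edges of equal weight. By Claim~\ref{clm:conn}, every edge now has
$u_e\le\theta k_e$.

Given a coloring, assume by symmetry that the set $F$ of blue chords has $\pi(F)\ge1/2$. The only red
edges that $S_F$ can cut are base edges. So the red weight of $\delta(S_F)$ is always at most $1$, by
Claim~\ref{clm:active}. By~\eqref{eq:SF}, some outcome has $u(\delta(S_F))\ge1+\theta h/2$.
\end{proof}

\section{Sparsifiers by spanning trees}\label{sec:trees}

To prove Theorem~\ref{thm:trees}, we first round the edge multiplicities without regard to trees.
The resulting multigraph contains $\rho$ disjoint spanning trees. We then choose those trees so that
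the unused edges are spectrally negligible. Each step uses one consequence of the method of
interlacing families.

\begin{theorem}[Kyng, Luh and Song \cite{KLS}]\label{thm:kls}
Let $\xi_1,\dots,\xi_m$ be independent real random variables with finite support, let
$v_1,\dots,v_m\in\bR^d$, and put
$\sigma^2=\big\|\sum_i\operatorname{Var}[\xi_i]\,(v_iv_i\T)^2\big\|$. Some outcome satisfies
$\big\|\sum_i(\xi_i-\E\xi_i)\,v_iv_i\T\big\|\le4\sigma$.
\end{theorem}

A polynomial is \emph{stable} if it has no zero with all coordinates in the open upper half-plane. A
random set $A$ is \emph{strongly Rayleigh} if $\E\prod_{i\in A}z_i$ is stable~\cite{BBL}.

\begin{theorem}[Anari and Oveis Gharan \cite{AO14}]\label{thm:ao}
Let $A\subseteq\{1,\dots,m\}$ be a strongly Rayleigh random set of fixed cardinality, with
$\Pr[i\in A]\le\eps_1$ for all $i$. Suppose that $\sum_iv_iv_i\T=I$ and $\|v_i\|^2\le\eps_2$ for all
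$i$. Some outcome satisfies
$\big\|\sum_{i\in A}v_iv_i\T\big\|\le4(\eps_1+\eps_2)+2(\eps_1+\eps_2)^2$.
\end{theorem}

We work in the space orthogonal to the all-ones vector, which has dimension $d=n-1$. Let $\chi_e$ be
the signed incidence vector of $e$, and set $v_e=\sqrt{c_e}\,L_u^{-1/2}\chi_e$. Since
$c_e=1/(\chi_e\T L_u^{-1}\chi_e)$, these are unit vectors, and $\sum_e(u_e/c_e)\,v_ev_e\T=I$. Our
goal is to find spanning trees with
\begin{equation}\label{eq:goal}
\Big\|\sum_{i=1}^\rho\sum_{e\in T_i}v_ev_e\T-\rho I\Big\|~=~O(\sqrt\rho).
\end{equation}

Define $R$ by $R-4\sqrt R=\rho$, and let $\rho'=R+4\sqrt R=\rho+O(\sqrt\rho)$. Let $\xi_e$ be
$Ru_e/c_e$ rounded at random to an adjacent integer, with the mean preserved. Then
$\operatorname{Var}[\xi_e]\le Ru_e/c_e$, so $\sigma^2\le R$. Theorem~\ref{thm:kls} gives a multiset
$N$ of edges for which
\begin{equation}\label{eq:M}
\rho I~\preceq~M:=\sum_{e\in N}v_ev_e\T~\preceq~\rho' I .
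\end{equation}
From now on, copies of an edge are treated as distinct elements of $N$. Let $\cM$ be the matroid on
$N$ whose independent sets are the unions of $\rho$ forests.

\begin{claim}\label{clm:polytope}
The bases of $\cM$ are the unions of $\rho$ disjoint spanning trees. The convex hull of their
incidence vectors contains a point $y$ with $y_e\ge\rho/\rho'$ for all $e\in N$.
\end{claim}
\begin{proof}
For $F\subseteq N$, let $\Pi$ be the orthogonal projection onto the span of $\{v_e:e\in F\}$. Its
rank $r(F)$ is the rank of $F$ in the graphic matroid. By~\eqref{eq:M},
\[
|F|\le\tr(\Pi M)\le\rho'\,r(F),\qquad |N\setminus F|\ge\tr\big((I-\Pi)M\big)\ge\rho\,(d-r(F)).
\]
By the matroid union theorem~\cite{Schrijver}, the rank of $A$ in $\cM$ is
$\min_{F\subseteq A}\big(|A\setminus F|+\rho\,r(F)\big)$. The second inequality shows that $N$ has
rank $\rho d$, which proves the first assertion. The first inequality shows that every $A$ has rank
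at least $(\rho/\rho')|A|$. So the constant vector $\rho/\rho'$ lies in the independence polytope of
$\cM$, by Edmonds' description of that polytope~\cite{Schrijver}. Extending independent sets to
bases gives $y$.
\end{proof}

\begin{claim}\label{clm:SR}
There is a random basis $B$ of $\cM$ such that $N\setminus B$ is strongly Rayleigh and
$\Pr[e\notin B]=O(1/\sqrt\rho)$ for all $e\in N$.
\end{claim}
\begin{proof}
The polynomial $P(z)=\sum_T\prod_{e\in T}z_e$, summed over the spanning trees of $N$, is stable.
Stability is preserved by taking products, and by deleting every monomial in which some variable has
degree at least $2$, provided that the result is nonzero \cite{COSW}. Applying this deletion to
$P^\rho$ gives a stable polynomial $\sum_Ba_B\prod_{e\in B}z_e$. By Claim~\ref{clm:polytope}, the sum
ranges over the bases of $\cM$, and every $a_B$ is positive.

Following the use of external fields in~\cite{AO14}, draw $B$ with probability proportional to
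$a_B\prod_{e\in B}t_e$, where all $t_e>0$. Positive scaling of the variables preserves stability, so
$B$ is strongly Rayleigh, and hence so is its complement~\cite{BBL}. As $t$ varies, the marginal
vectors of this exponential family fill the relative interior of the base
polytope~\cite[Theorem~3.3]{WJ}. Choose $t$ so that each marginal is within $1/\rho$ of $y_e$. Then
$\Pr[e\notin B]\le1-\rho/\rho'+1/\rho=O(1/\sqrt\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
Apply Theorem~\ref{thm:ao} to the random set $N\setminus B$ and the vectors $M^{-1/2}v_e$, whose
squared norms are at most $1/\rho$. We obtain a basis $B$ with
\[
\sum_{e\in N\setminus B}v_ev_e\T~\preceq~O(1/\sqrt\rho)\cdot M~\preceq~O(\sqrt\rho)\cdot I .
\]
Write $B$ as a disjoint union of $\rho$ spanning trees. Subtracting the last display
from~\eqref{eq:M} gives~\eqref{eq:goal}.
\end{proof}

\appendix

\section{Strength and conductance in the star graph}\label{app:gap}

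\begin{proof}[Proof of Claim~\ref{clm:gap}]
Let $e$ be a spoke of depth $i<h/2$. Then $i\le h-2$, so $u_e=D^{-(i+2)}\ge D^{-h}$.

For the strength, let $X$ be any vertex set containing both ends of $e$. Let $j$ be the largest depth
of a cell that has a middle vertex $a\in X$, so that $j\ge i$. The edges at $a$ are one spoke, of
weight $D^{-(j+2)}\le u_e$, and some base edges. If $j=h-1$, there are exactly two of these base
edges. If $j<h-1$, each of them leads to a middle vertex of a cell of depth $h-1$, which is outside
$X$. In both cases $a$ has weighted degree at most $3u_e$ in $G[X]$. Hence $k'_e\le3u_e$.

For the conductance, write $e=za$, where $z$ is the apex of the cell $(s,t)$. Give $a$ potential $1$.
In the children $(s,a)$ and $(a,t)$ and all their descendants, give each middle vertex and apex the
average potential of the ends of its cell. Give every other vertex potential $0$.

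The only spoke with a nonzero potential difference is $e$. Let $m=h-i-1$. The two children contain
$2(2D)^m$ base edges, each with difference $2^{-m}$, and all other base edges have difference $0$.
Therefore
\[
c_e~\le~u_e+2(2D)^m\,D^{-h}\,4^{-m}~=~u_e\big(1+2D\cdot2^{-m}\big)~\le~3u_e,
\]
since $m\ge h/2=D^2/2$ implies $2^m\ge D$.
\end{proof}

\section{From weighted graphs to simple graphs}\label{app:simple}

\begin{proof}[Proof of Lemma~\ref{lem:simple}]
The properties in question are unaffected by scaling, so assume that the weights are integers with
sum $W\le(2D)^{4h}$. Then $G$ has at most $W+1$ vertices, and $(W+1)^2\le(2D)^{9h}\le n$. Replace the
vertices of $G$ by disjoint cliques, each of size at least $W+1$, with $n$ vertices in total. Replace
each edge $e$ by $u_e$ distinct edges between the two corresponding cliques, and call these the
\emph{copies} of $e$. The result is the simple graph $\widehat G$.

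The cuts of $\widehat G$ that split no clique correspond to the cuts of $G$, and have the same
values. A cut that splits a clique has at least $W\ge k_e$ edges. Hence each copy of $e$ has
connectivity exactly $k_e$.

For (i), let $\widehat T$ be a spanning tree of $\widehat G$ that is $\alpha$-thin for $k$. The edges
of $G$ with a copy in $\widehat T$ form a connected spanning subgraph. By the correspondence between
cuts, any spanning tree of this subgraph is $\alpha$-thin for $k$.

For (ii), let $\widehat w$ be an $\eps$-sparsifier or a $\lambda$-approximation of $\widehat G$. Let
$w_e$ be the total $\widehat w$-weight of the copies of $e$. Then $w$ is an $\eps$-sparsifier,
respectively a $\lambda$-approximation, of $G$. If every copy in $\supp\widehat w$ has weight at
least $k_e/\rho$, then so does every edge in $\supp w$. This transfers (a).

Finally, let $\widehat H$ be a random edge set that contains each copy of $e$ with probability at
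most $\rho/k_e$. Let $H$ be the set of edges of $G$ with a copy in $\widehat H$. Then
$\Pr[e\in H]\le\rho u_e/k_e$, and $\supp\widehat w\subseteq\widehat H$ implies $\supp w\subseteq H$.
This transfers (b).
\end{proof}

\end{document}
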